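# Offline changepoint localization with learned scores: a conformal Neyman–Pearson lemma for unknown distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal confidence sets for a changepoint often reduce each observation to one number, such as the log-odds of a classifier. The Neyman–Pearson lemma justifies this when the likelihood ratio is known. We justify it, to first order, even when the likelihood ratio cannot be estimated. Consider one change, away from the ends, between two i.i.d. segments of total length $n$, in any model where some estimator has error $O_P(w)$ uniformly, with $w=o(n)$. From that estimator, any distribution-free confidence set and any small $\varepsilon>0$, we learn scores whose partial sums give a conformal set with finite-sample coverage. The new set uses $2\varepsilon n$ more observations. For large $n$, its expected size, truncated at $w/\varepsilon$, exceeds that of the given set by at most $\varepsilon w$ on average over nearby changepoint locations. A similar result holds for point estimators. The main tool is a finite-sample lemma that converts an arbitrary procedure on $m$ observations into a score, using $O(m)$ labeled samples at any fixed accuracy, whatever the sample space. This order is optimal.

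## 1 Introduction

In offline changepoint localization, we want to know when the distribution of an ordered dataset changed. Dandapanthula and Ramdas (2025) gave a confidence set for this time that is valid without assumptions on the two distributions. Their algorithm passes each observation through a score function. They proved a conformal Neyman–Pearson lemma in favor of the likelihood ratio, and proposed classifiers as a substitute for it.

The substitute can be very far from the likelihood ratio. Suppose that a stream of words switches between two unknown, disjoint vocabularies of size $k$, with $n\ll k\ll n^2$. An oracle finds the change exactly. A classifier has never seen most of the words it must score, and all usable evidence comes from repeated words. Similar difficulties arise in high dimensions, where kernel, graph and spectral methods look at many observations jointly. Does scoring observations one at a time and adding the scores lose something in such problems? We show that, given slightly more data, it loses nothing to first order.

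Formally, the data take values in a measurable space $\mathcal X$. The hypothesis $\mathcal H_{0t}$ states that the observations up to time $t$ are exchangeable, those after $t$ are exchangeable, and the two segments are independent. A possibly randomized set $\mathcal C$ is *distribution-free* at level $\alpha\in(0,1)$ if $\mathbb P(t\notin\mathcal C)\le\alpha$ under $\mathcal H_{0t}$, for every $t$. To measure size, we take a pair $P=(P_0,P_1)$. We write $\mathbb P_{P,\xi}$ for independent observations with law $P_0$ up to time $\xi$ and $P_1$ afterwards.

Our contributions are as follows.

- We show that conformal tests on sums of learned scores match the size of any distribution-free set, including its leading constant (Theorem 1). We assume that an interior change can be estimated with error $o(n)$. We allow a small fraction of extra data, truncate our size, and average over nearby locations. We also match model-based sets whose coverage holds conditionally on the data away from the change.
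- We prove a finite-sample conformal Neyman–Pearson lemma for learned scores (Theorem 2). For a window of $m$ observations it needs $O(m)$ labeled samples, with no assumption on $P$. Proposition 4 shows that $o(m)$ samples do not suffice.
- We give corresponding results for point estimation under bounded Lipschitz loss (Theorem 5) and for likelihood-free testing (Corollary 6).

Our learner is built from the procedure it must match, which we call the *benchmark*. The results therefore show that the search for a good method can be restricted to the search for a good score. They do not show that a particular off-the-shelf classifier is optimal.

Section 2 reviews earlier work. Section 3 gives the localization algorithm, and Section 4 states its guarantees. Section 5 explains how the score is learned, and Section 6 gives the extensions. Proofs are in Appendix A.

## 2 Related work

**Conformal localization.** Bhattacharyya and Ramdas (2025) study the size of the sets of Dandapanthula and Ramdas (2025). Hore and Ramdas (2026a) show that every distribution-free set inverts permutation tests, whose statistics may be arbitrary functions of the whole sequence. They identify the best statistic for known densities and known changepoint, and obtain vanishing relative size from a consistent likelihood ratio estimate. Hore and Ramdas (2026b) attain the optimal rate, the inverse Jeffreys divergence, with the oracle score. These optimality statements refer to the true likelihood ratio. Ours also applies to the best procedure that has to learn from the data, however far it is from the oracle.

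**Classifiers for testing and localization.** Londschien et al. (2023) locate changes using classifier log-odds. Kim et al. (2021) compare classification accuracy with optimal two-sample tests in Gaussian models. Gerber et al. (2023) prove minimax guarantees for classifier-based tests over discrete, smooth and Gaussian sequence classes, including in the likelihood-free problem of Gerber and Polyanskiy (2024). We use real-valued scores and a fixed error tolerance, and we need no structure on the class.

**Indistinguishability and boosting.** The closest ideas come from theoretical computer science. Trevisan et al. (2009) construct, by boosting, a surrogate distribution that given tests cannot tell from the truth. Gopalan et al. (2023) show that a plug-in decision rule competes with a benchmark if the surrogate preserves the losses of both. We borrow this argument. Marcussen et al. (2025) use multicalibration to characterize the computational distinguishability of product distributions. Vadhan (2017) and Kothari and Livni (2018) turn distinguishers into learners.

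The usual hybrid argument passes from $m$ observations to one by requiring accuracy $\varepsilon/m$ per observation. This leads to about $m^2$ boosting rounds, which is too expensive when the localization error is close to $n$. Our new step is a variance bound (Lemma 3) that reduces the cost to $O(1)$ rounds of $O(m)$ samples each.

**Other tools.** Our updates are Shapley values in the integral form of Owen (1972), which Ghorbani and Zou (2019) used to value data points. We analyze them with the decomposition of Hoeffding (1948) and combine them by gradient boosting (Friedman, 2001). The link between expected size and power is due to Pratt (1961).

## 3 Conformal localization with a learned score

### 3.1 Testing one window

A *score* is a measurable function $\ell:\mathcal X\to\mathbb R$, used in place of $\log(dP_1/dP_0)$. A *learner* is a randomized map from samples of $P_0$ and $P_1$ to a score. For a window $x\in\mathcal X^m$ and $j\in\{0,\dots,m\}$, put
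$$
P^{(j)}=P_0^{\otimes j}\otimes P_1^{\otimes(m-j)},\qquad \Lambda_j^\ell(x)=\exp\Big(\sum_{i>j}\ell(x_i)\Big).
$$
To test a location $j_0$ against a prior $\lambda$ on $\{0,\dots,m\}$, we use
$$
T_\ell(x)=\sum_j\lambda_j\,\Lambda^\ell_j(x)/\Lambda^\ell_{j_0}(x).
$$
Let $x^1$ be the observed window and $x^2,\dots,x^R$ calibration windows. With an independent $U\sim\mathrm{Unif}(0,1)$, the conformal p-value is
$$
p=\frac{\#\{b:T_\ell(x^b)>T_\ell(x^1)\}+U\,\#\{b:T_\ell(x^b)=T_\ell(x^1)\}}{R}.\tag{1}
$$
It is uniform whenever the windows are exchangeable given $\ell$.

For a benchmark test $\phi:\mathcal X^m\to[0,1]$, define
$$
\mathrm{size}_P(\phi)=\int\phi\,dP^{(j_0)},\qquad \mathrm{pow}_P(\phi)=\sum_j\lambda_j\int\phi\,dP^{(j)}.
$$
Let $\mathrm{pow}_P(\ell)$ be the probability that $p\le\alpha$ when the windows are independent, $x^1\sim\sum_j\lambda_jP^{(j)}$, and the others have law $P^{(j_0)}$.

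To *imitate* $\phi$ at level $\alpha$ means to learn a score from $\phi$ by Algorithm 2 below and reject when $p\le\alpha$. At fixed level and accuracy, this uses $O(m)$ training and calibration observations.

### 3.2 The confidence set

We are given a benchmark set $\mathcal C_n$ and a pilot estimator $\hat\xi_n$, both designed for $n$ observations. We observe $X_{1-a},\dots,X_{n+a}$, where $a=\lfloor\varepsilon n\rfloor$. Within each test below, the training, calibration and auxiliary groups are disjoint. They are taken from the far left of the sequence for $P_0$ and from the far right for $P_1$. The parameters $q,v,n_v,h,H,\delta$ and the accuracies are fixed in Appendix A.4.

> **Algorithm 1: localization with learned scores**
>
> Start with all candidates $t\in\{1-a,\dots,n+a\}$.
>
> *Coarse step.* Call an index reserved if it is divisible by $q$. This step trains and calibrates on reserved observations.
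>
> 1. Let $Z=(X_{i_1},\dots,X_{i_n})$ be the first $n$ unreserved observations, and put $k=v\lfloor\hat\xi_n(Z)/v\rfloor$. If $k\notin[\varepsilon n/2,(1-\varepsilon/2)n]$, go to the fine step.
> 2. For $x\in\mathcal X^{4v}$, overwrite entries $k-2v+1,\dots,k+2v$ of $Z$ with $x$. Let $\chi_k(x)$ indicate that the pilot then returns a value below $k$. Let $\phi$ be the majority vote of $\chi_k$ over $n_v$ blocks, and put $m=4vn_v$.
> 3. Imitate $\phi$ at level $\delta$, with $j_0=m$ and $\lambda_0=1$, on the first $m$ reserved observations after index $i_{k+2v}$. On rejection, discard all $t$ at or after the last of their indices.
> 4. Imitate $1-\phi$ at level $\delta$, with $j_0=0$ and $\lambda_m=1$, on the last $m$ reserved observations before index $i_{k-2v}$. On rejection, discard all $t$ before the first of their indices.
>
> *Fine step.* For each $t\in[h,n-h]$:
>
> 5. Form a left pool from $X_1,\dots,X_{t-h}$ and $Hh$ auxiliary observations. Form a right pool from $X_{t+h+1},\dots,X_n$ in the same way.
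> 6. For $x\in\mathcal X^{2h}$, let $\phi_t(x)$ be the probability that $t\notin\mathcal C_n(z^L,x,z^R)$. Here $z^L$ and $z^R$ have lengths $t-h$ and $n-t-h$, and are drawn without replacement from the two pools.
> 7. Imitate $\phi_t$ at level $\alpha-2\delta$, with $j_0=h$ and uniform $\lambda$, on $(X_{t-h+1},\dots,X_{t+h})$. On rejection, discard $t$.
>
> Return the set $\mathcal C_n^{\mathrm{score}}$ of remaining candidates.

The coarse step removes distant candidates at a small cost in level. The fine step determines the leading constant. Each test sees its window only through the partial sums of a score trained on other observations.

## 4 Theoretical guarantees

For each $n$, let $\mathcal A_n$ be any class of pairs on any measurable space. Let $w=w_n$ be positive integers with $w_n/n\to0$.

**Assumption R (an attainable rate).** There are estimators $\hat\xi_n$ such that, for every $\eta>0$,
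$$
\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal A_n}\ \max_{\eta n\le\xi\le(1-\eta)n}\mathbb P_{P,\xi}\big(|\hat\xi_n-\xi|>Kw\big)=0.
$$

**Assumption V (a valid benchmark).** Either every $\mathcal C_n$ is distribution-free at level $\alpha$, or, for every $\eta>0$ and integer $K\ge1$,
$$
\sup_{P\in\mathcal A_n}\ \max_{\eta n\le t\le(1-\eta)n}\mathbb E_{P,t}\Big[\Big(\mathbb P_{P,t}\big(t\notin\mathcal C_n\,\big|\,X_i,\ i\notin(t-Kw,t+Kw]\big)-\alpha\Big)_+\Big]\to0 .
$$

The second option asks for coverage only inside the model, conditionally on the data away from the change. Model-based sets with merely marginal coverage are not included.

**Theorem 1 (coverage and size).** *Suppose that Assumptions R and V hold, and fix $\varepsilon\in(0,1/4)$. There are a constant $C$ and parameters for Algorithm 1 such that the following hold for all large $n$.*

1. *The set $\mathcal C_n^{\mathrm{score}}$ is distribution-free at level $\alpha$.*
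2. *For every $P\in\mathcal A_n$ and every integer interval $I\subseteq[2\varepsilon n,(1-2\varepsilon)n]$ with $|I|\ge Cw$,*
$$
\frac1{|I|}\sum_{\xi\in I}\mathbb E_{P,\xi}\min\Big\{|\mathcal C_n^{\mathrm{score}}|,\frac w\varepsilon\Big\}\ \le\ \frac1{|I|}\sum_{\xi\in I}\mathbb E_{P,\xi}|\mathcal C_n|+\varepsilon w .
$$

Coverage is a finite-sample statement. It holds outside $\mathcal A_n$ and at every location, and it needs $n$ to be large only so that the groups of observations fit in the sequence.

The size comparison holds separately for each pair $P$, so it preserves any adaptivity of the benchmark at scale $w$. When the benchmark has size of order $w$, letting $\varepsilon$ decrease slowly matches its leading constant with $(1+o(1))n$ observations. One may take a nearly minimax benchmark without knowing what its constant is. Under the second option in Assumption V, the theorem also shows that distribution-free coverage has no first-order cost in this sense.

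## 5 How should the score be learned?

### 5.1 A Neyman–Pearson lemma for unknown distributions

We treat estimators along with tests. Consider a loss $\rho:\{0,\dots,m\}^2\to[0,1]$ satisfying
$$
\rho(j,j)=0,\qquad|\rho(j,k)-\rho(j',k)|\le\kappa|j-j'|/m.\tag{2}
$$
For an estimator $e$ with values in $\{0,\dots,m\}$, put $\mathrm{risk}_P(e)=\sum_j\lambda_j\mathbb E_{P^{(j)}}\rho(j,e(X))$. The plug-in Bayes estimator $e_\ell(x)$ is the smallest $k$ minimizing $\sum_j\lambda_j\Lambda_j^\ell(x)\rho(j,k)$.

**Theorem 2 (conformal Neyman–Pearson lemma for learned scores).** *Let $\alpha,\varepsilon\in(0,1)$ and $\kappa>0$.*

*(a) There are $C$ and $R$, depending only on $\alpha$ and $\varepsilon$, with the following property. For every $\mathcal X,m,j_0,\lambda$ and test $\phi$, some learner uses at most $Cm$ independent samples from each of $P_0,P_1$ and satisfies, for every pair $P$,*
$$
\mathbb E\,\mathrm{pow}_P(\hat\ell)\ \ge\ \mathrm{pow}_P(\phi)-\frac{(\mathrm{size}_P(\phi)-\alpha)_+}{\alpha}-\lambda\{j:0<|j-j_0|<\varepsilon m\}-\varepsilon .
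$$

*(b) There is $C$, depending only on $\kappa$ and $\varepsilon$, with the following property. For every $\mathcal X,m,\lambda$, loss satisfying (2), and estimator $e$, some learner uses at most $Cm$ independent samples from each of $P_0,P_1$ and satisfies, for every pair $P$,*
$$
\mathbb E\,\mathrm{risk}_P(e_{\hat\ell})\ \le\ \mathrm{risk}_P(e)+\varepsilon .
$$

The learners do not depend on $P$. The term involving $\lambda$ in (a) is at most $2\varepsilon$ for the uniform prior, and is zero when testing $P_0^{\otimes m}$ against $P_1^{\otimes m}$. If the benchmark was itself trained on other data, we apply the theorem conditionally on those data. The construction is jointly measurable in them.

### 5.2 From a procedure to a score

We first measure how much one observation contributes to a procedure. Let $\varphi:\mathcal X^N\to[0,1]$, and define the multilinear form
$$
F(\nu_1,\dots,\nu_N)=\int\varphi\,d(\nu_1\otimes\dots\otimes\nu_N)
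$$
on finite signed measures. Each coordinate $i$ has two laws $A_i$ and $B_i$. Let $\hat A_i$ and $\hat B_i$ be empirical measures of $L$ draws each, with all draws independent. Put $\hat\nu_{i,\tau}=\tau\hat A_i+(1-\tau)\hat B_i$. The *empirical Shapley value* of $x$ in coordinate $i$ is
$$
\hat g_i(x)=\int_0^1F\big(\hat\nu_{1,\tau},\dots,\hat\nu_{i-1,\tau},\ \delta_x-\hat B_i,\ \hat\nu_{i+1,\tau},\dots,\hat\nu_{N,\tau}\big)\,d\tau\ \in[-1,1],\tag{3}
$$
where $\delta_x$ is a point mass. Write $\Delta=F(A_1,\dots,A_N)-F(B_1,\dots,B_N)$, and let $\hat\Delta$ be the same difference for the empirical measures.

**Lemma 3.** *Let $L\ge4$, fix $z_1,\dots,z_N\in[0,2]$, and put*
$$
V=\sum_i\int\hat g_i\,d(A_i-z_iB_i),\qquad W=\sum_i\int\hat g_i^2\,dB_i .
$$
*Then*
$$
\mathbb E(\hat\Delta-\Delta)^2\le\frac1{2L},\qquad\mathbb E(V-\hat\Delta)^2\le\frac{\pi^2}L,\qquad\mathbb E(W-2)_+\le\frac5L .
$$

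None of these bounds depends on $N$. With a constant number of samples per coordinate, the Shapley values recover the advantage $\Delta$ on new observations, and their total second moment stays bounded.

### 5.3 The learner

We attach *criteria* to each score $\ell$, viewed as functions of a pair $Q$. For tests, they are $\mathrm{size}_Q(\phi)$, $\mathrm{pow}_Q(\phi)$ and $\mathrm{pow}_Q(\ell)$. For estimators, they are $\mathrm{risk}_Q(e)$ and $\mathrm{risk}_Q(e_\ell)$, and we set $R=1$. After adding unused coordinates, each criterion has the form
$$
Q\mapsto\sum_j\omega_j\int\varphi_j\,d\big(Q_{y_{j1}}\otimes\dots\otimes Q_{y_{jN}}\big),\qquad N=Rm.\tag{4}
$$
Here $\omega$ is a probability vector, $\varphi_j$ takes values in $[0,1]$, and $y_{ji}\in\{0,1\}$.

Write $s_y=2y-1$ and $\bar P=(P_0+P_1)/2$. A fair coin turns labeled samples into samples from $\bar P$. The constants $\gamma,J,L$ are set in Appendices A.2 and A.3, and $c=\log((m+1)/\gamma^2)$.

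> **Algorithm 2: learning a score from a benchmark**
>
> Set $\ell=0$. Repeat steps 1–4 for $J$ rounds, using fresh samples each time.
>
> 1. Put $f=\tanh(\ell/2)$. Let $\hat\mu$ be the average of $f$ over $Lm$ draws from $\bar P$, clipped to $[-3/4,3/4]$. Record the candidates $\ell^\sharp=\ell-2\operatorname{artanh}\hat\mu$ and $c(f-\hat\mu)$.
> 2. Define surrogate laws $\tilde P_y\propto(1+s_yf)\bar P$. For each $i\le N$ and $y\in\{0,1\}$, draw $L$ samples from $P_y$ and $L$ from $\tilde P_y$. For the latter, accept proposals from $\bar P$ with probability $(1+s_yf)/2$. End the round if this needs more than $32JNL/\gamma$ proposals.
> 3. For each criterion attached to $\ell^\sharp$, apply (3) to each $\varphi_j$, with $A_i=P_{y_{ji}}$ and $B_i=\tilde P_{y_{ji}}$. Form
> $$\hat\Delta=\sum_j\omega_j\hat\Delta_j,\qquad\bar g=\frac1N\sum_j\omega_j\sum_is_{y_{ji}}\hat g_{ji}.$$
> 4. For the criterion with the largest $|\hat\Delta|$, set $\ell\leftarrow\ell+(\gamma/24)\operatorname{sign}(\hat\Delta)\,\bar g$.
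>
> Estimate the power or risk of the $2J$ candidates on $\lceil2J/\gamma^2\rceil$ fresh replications of the window experiment. Return the best candidate.

The log-likelihood ratio of the surrogate pair is $\ell$ plus a constant. The benchmark therefore has almost no advantage over $\ell^\sharp$ on surrogate data. If it has an advantage on real data, some criterion distinguishes the two pairs. Lemma 3 then lets us reduce the logistic classification risk by order $1/m$. After a bounded number of such reductions, the score is strong enough to locate the change within a small fraction of the window. At no stage must $\ell$ approach the true log-likelihood ratio.

The number of samples cannot be of smaller order.

**Proposition 4.** *Let $\mathcal X=[0,1]$, $j_0=m$ and $\lambda_0=1$, and let $\phi$ reject when two observations coincide. For any learners using $o(m)$ samples and any numbers of calibration windows, there are pairs $P$, depending on $m$, such that*
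$$
\mathrm{size}_P(\phi)=0,\qquad\mathrm{pow}_P(\phi)\to1,\qquad\mathbb E\,\mathrm{pow}_P(\hat\ell)\le\alpha+o(1).
$$

## 6 Extension to point estimation and likelihood-free testing

For point estimation, cut the timeline into cells of length $O(w)$ and let the pilot choose one. Within that cell, use $e_{\hat\ell}$ with a uniform prior and a score learned outside the cell. Call the result $\hat\xi_n^{\mathrm{score}}$.

**Theorem 5.** *Suppose that Assumption R holds. Let $\tilde\xi_n$ be any estimators, and let $\rho_0:[0,\infty)\to[0,1]$ be nondecreasing and Lipschitz with $\rho_0(0)=0$. For every $\varepsilon\in(0,1/4)$ there is $C$ such that, for large $n$, an estimator of the above form with $Cw$ extra observations at each end satisfies*
$$
\frac1{|I|}\sum_{\xi\in I}\mathbb E_{P,\xi}\,\rho_0\Big(\frac{|\hat\xi_n^{\mathrm{score}}-\xi|}w\Big)\le\frac1{|I|}\sum_{\xi\in I}\mathbb E_{P,\xi}\,\rho_0\Big(\frac{|\tilde\xi_n-\xi|}w\Big)+\varepsilon
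$$
*for all $P\in\mathcal A_n$ and all integer intervals $I\subseteq[2\varepsilon n,(1-2\varepsilon)n]$ with $|I|\ge Cw$.*

In likelihood-free testing, one receives $n$ samples from each of $P_0$ and $P_1$, and must decide which law generated $m$ further observations.

**Corollary 6.** *For every likelihood-free test and $\varepsilon\in(0,1)$, there is a learner using $n+C(\varepsilon)m$ samples from each law with the following property. For every pair $P$, the rule that chooses $P_1$ when $\sum_{i=1}^m\hat\ell(X_i)\ge0$ has a sum of error probabilities at most $\varepsilon$ above that of the given test.*

## 7 Conclusion

For a single interior change between i.i.d. segments, sums of learned scores match any distribution-free confidence set in the first-order sense of Theorem 1. The only condition on the model is that the change can be estimated with error $o(n)$. Our constants are large, and we have not evaluated the algorithms numerically. It remains open whether the truncation can be removed under natural tail conditions, and when standard training methods find scores as good as those of Algorithm 2.

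## Appendix A. Proofs of main results

### A.1 Proof of Lemma 3

Fix $\tau$, and write $\nu_i=\tau A_i+(1-\tau)B_i$ and $D_i=\hat\nu_{i,\tau}-\nu_i$. For $S\subseteq\{1,\dots,N\}$, let $\varphi_S(x_S)$ be the value of $F$ with $\delta_{x_i}-\nu_i$ in the coordinates $i\in S$ and $\nu_i$ elsewhere. These are the orthogonal Hoeffding components of $\varphi$ in $L^2(\bigotimes_i\nu_i)$, so
$$
\sum_{S\ne\emptyset}\|\varphi_S\|^2=\operatorname{Var}\varphi\le\tfrac14.\tag{5}
$$

We use a tensorization fact. Suppose that independent random signed measures $M_i$ satisfy $\mathbb E(\int u\,dM_i)^2\le c_i\int u^2d\nu_i$ for all bounded $u$. Conditioning on all but one measure at a time gives
$$
\mathbb E\Big(\int u\,d\bigotimes_{i\in S}M_i\Big)^2\le\Big(\prod_{i\in S}c_i\Big)\int u^2\,d\bigotimes_{i\in S}\nu_i.\tag{6}
$$
If the $M_i$ have mean zero, such integrals over different sets $S$ are orthogonal. For $D_i$ we may take $c_i=1/L$, since
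$$
\mathbb E\Big(\int u\,dD_i\Big)^2=\frac{\tau^2\operatorname{Var}_{A_i}u+(1-\tau)^2\operatorname{Var}_{B_i}u}{L}\le\frac1L\int u^2d\nu_i .
$$

*First bound.* The $D_i$ have total mass zero, so multilinearity gives
$$
F(\hat\nu_{1,\tau},\dots,\hat\nu_{N,\tau})-F(\nu_1,\dots,\nu_N)=\sum_{S\ne\emptyset}\int\varphi_S\,d\bigotimes_{i\in S}D_i.
$$
This has mean zero and second moment at most $1/(4L)$. The cases $\tau=0$ and $\tau=1$ are independent, and adding them proves the bound.

*Second bound.* By (3), $\int\hat g_i\,d\hat B_i=0$. The fundamental theorem of calculus in $\tau$ gives $\sum_i\int\hat g_i\,d\hat A_i=\hat\Delta$. Put $E_i=(\hat A_i-A_i)-z_i(\hat B_i-B_i)$, which has mean zero and total mass zero. Then
$$
\hat\Delta-V=\sum_i\int\hat g_i\,dE_i=\int_0^1Y_\tau\,d\tau,\qquad
Y_\tau=\sum_{S\ne\emptyset}\sum_{i\in S}\int\varphi_S\,d\Big(E_i\otimes\bigotimes_{k\in S\setminus\{i\}}D_k\Big).
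$$
For $0<\tau<1$, the measure $E_i$ satisfies the hypothesis of (6) with $c_i=4/(L\tau(1-\tau))$.

A term indexed by $S$ depends only on the samples for coordinates in $S$. It has conditional mean zero when the samples for any one of those coordinates are integrated out. Terms with different $S$ are therefore orthogonal. Applying Cauchy–Schwarz to the inner sum,
$$
\mathbb EY_\tau^2\le\frac4{\tau(1-\tau)}\sum_{S\ne\emptyset}|S|^2L^{-|S|}\|\varphi_S\|^2\le\frac1{L\tau(1-\tau)}.
$$
The last step uses (5) and $k^2\le4^{k-1}\le L^{k-1}$ for integers $k\ge1$. Minkowski's inequality and $\int_0^1(\tau(1-\tau))^{-1/2}d\tau=\pi$ prove the bound.

*Third bound.* Define
$$
g_{i,\tau}(x)=\sum_{S\ni i}\int\varphi_S(x,\cdot)\,d\bigotimes_{k\in S\setminus\{i\}}D_k,\qquad g_i=\int_0^1g_{i,\tau}\,d\tau,
$$
with $x$ placed in coordinate $i$. Then $\hat g_i=g_i-\int g_i\,d\hat B_i$, and $g_i$ is independent of the samples for coordinate $i$. Write $g_i=g_i'+g_i''$, where $g_i'$ is the deterministic contribution of $S=\{i\}$.

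By (6), a set $S$ contributes at most $|S|L^{1-|S|}\|\varphi_S\|^2$ to $\sum_i\mathbb E\int g_{i,\tau}^2d\nu_i$. The factor $|S|L^{1-|S|}$ is at most $1$, and at most $2/L$ when $|S|\ge2$. Also, $B_i\le\nu_i/(1-\tau)$ and $\int_0^1(1-\tau)^{-1/2}d\tau=2$. Minkowski's inequality and (5) now give
$$
\sum_i\int(g_i')^2dB_i\le1,\qquad\mathbb E\sum_i\int(g_i'')^2dB_i\le\frac2L,\qquad\mathbb E\sum_i\int g_i^2\,dB_i\le1 .
$$
Finally,
$$
\begin{aligned}
W&=\sum_i\operatorname{Var}_{B_i}g_i+\sum_i\Big(\int g_i\,d(\hat B_i-B_i)\Big)^2\\
&\le2+2\sum_i\int(g_i'')^2dB_i+\sum_i\Big(\int g_i\,d(\hat B_i-B_i)\Big)^2 .
\end{aligned}
$$
The last two terms have expectations at most $4/L$ and $1/L$. ∎

### A.2 Analysis of Algorithm 2

Fix $\gamma\in(0,1)$ and the true pair $P$. We distinguish two kinds of useful output.

A score $\ell$ is *faithful* if there is a mutually absolutely continuous pair $\tilde P$ such that
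$$
|\ell-\log(d\tilde P_1/d\tilde P_0)|\le\gamma/m
$$
and each criterion attached to $\ell$ differs by at most $\gamma$ between $P$ and $\tilde P$.

For a function $u$, write $S_k=\sum_{i=k+1}^mu(X_i)$. We call $u$ *separating* if there is $d$ with $\gamma dm\ge1$ such that, for every $j$, with $P^{(j)}$-probability at least $1-\gamma$,
$$
\max_{0\le k\le m}\big|S_k-S_j+d|k-j|\big|\le\gamma dm.\tag{7}
$$

Set
$$
K_0=\frac{128}{\gamma^3},\quad\theta=\frac\gamma{10\sqrt{K_0}},\quad J=\Big\lceil\frac{192RK_0}{\gamma^2}\Big\rceil+1,\quad L=\Big\lceil\frac{2J}\gamma\Big(\frac1{\theta^2}+\frac{600}{\gamma^2}\Big)\Big\rceil .
$$
With these values, Algorithm 2 uses at most $C(R,\gamma)m$ samples.

**Lemma 7.** *With probability at least $1-\gamma$, there is a round in which $\ell^\sharp$ is faithful or $f-\hat\mu$ is separating.*

*Proof.* The current score $\ell$ is always bounded. Define
$$
\mu=\int f\,d\bar P,\quad\sigma^2=\int f^2d\bar P,\quad d=\frac12\int f\,d(P_1-P_0),\quad G(\ell)=\frac12\sum_y\int\log(1+s_yf)\,dP_y .
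$$
Thus $G(\ell)$ is $\log2$ minus the logistic risk, and $G(0)=0$. With $z_y=1+s_y\mu$,
$$
\tilde P_y=\frac{(1+s_yf)\bar P}{z_y},\qquad\log\frac{d\tilde P_1}{d\tilde P_0}=\ell-2\operatorname{artanh}\mu.\tag{8}
$$

Condition on the past, and consider a round that starts with $G(\ell)\ge0$. Since $\log(1+x)\le x-x^2/4$ on $(-1,1]$,
$$
d\ge G(\ell)+\sigma^2/4.\tag{9}
$$
By Jensen's inequality, $1+\int f\,dP_1$ and $1-\int f\,dP_0$ have product at least $1$. Both are at most $2$, so both lie in $[1/2,2]$. Their difference is $2\mu$, which gives $|\mu|\le3/4$.

For each criterion, let $\Delta,V,W$ be the $\omega$-averages of the quantities in Lemma 3, with weights $z_{y_{ji}}$. The bounds of that lemma pass to averages by convexity. Call the round *good* if the proposal limit is respected, $|\hat\mu-\mu|\le\theta\sigma/\sqrt m$, and every criterion satisfies
$$
|\hat\Delta-\Delta|\le\gamma/4,\qquad|V-\hat\Delta|\le\gamma/4,\qquad W\le3 .
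$$

To bound the failure probability, run the sampler without its limit. It uses at most $16NL$ proposals on average, so it exceeds the limit with probability at most $\gamma/(2J)$. By Markov's inequality and Lemma 3, the other conditions fail with probability at most
$$
\frac1{L\theta^2}+\frac{3(8+16\pi^2+5)}{L\gamma^2}\le\frac\gamma{2J}.
$$
Hence the round is good with conditional probability at least $1-\gamma/J$. In a good round, (9) gives $|\hat\mu-\mu|\le2\theta\sqrt{d/m}$. There are three cases.

*Case 1: $d\ge K_0/m$.* Then $|\hat\mu-\mu|\le\gamma d/2$ and $\gamma dm\ge1$. Under $P_y$, the function $f$ has mean $\mu+s_yd$ and variance at most $2\sigma^2\le8d$. By Kolmogorov's maximal inequality, all centered partial sums are at most $\gamma dm/4$ in absolute value, except with probability $128/(\gamma^2dm)\le\gamma$. This gives (7), so $f-\hat\mu$ is separating.

*Case 2: $d<K_0/m$ and every $|\Delta|\le\gamma$.* Then $|\hat\mu-\mu|\le\gamma/(5m)$. The function $2\operatorname{artanh}$ is $5$-Lipschitz on $[-3/4,3/4]$. By (8), $\ell^\sharp$ is faithful.

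*Case 3: $d<K_0/m$ and some $|\Delta|>\gamma$.* The selected criterion has $|\hat\Delta|\ge3\gamma/4$, so $\operatorname{sign}(\hat\Delta)V\ge\gamma/2$.

As a function of $\ell$, the quantity $\log(1+s_yf)$ has first derivative $(s_y-f)/2$ and second derivative $-(1-f^2)/4$. The second derivative changes by a factor of at most $e^{|x|}$ when $\ell$ moves by $x$. Put $\Gamma=(P_1-P_0)/2-f\bar P$. Since $|\bar g|\le1$, Taylor's theorem gives, for $|\beta|\le1/24$,
$$
G(\ell+\beta\bar g)-G(\ell)\ge\frac\beta2\int\bar g\,d\Gamma-\beta^2\int\bar g^2\,\frac{1-f^2}4\,d\bar P .
$$
We have $s_y\Gamma=P_y-z_y\tilde P_y$, so the first integral equals $V/N$. We also have $(1-f^2)\bar P/4\le\tilde P_y$ for both values of $y$. By Jensen's inequality, the second integral is at most $W/N$. The update therefore increases $G$ by at least
$$
\frac1N\Big(\frac{\gamma^2}{96}-\frac{3\gamma^2}{576}\Big)=\frac{\gamma^2}{192Rm}.
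$$

Stop at the first round that is bad or falls in Case 1 or 2. Until then, $G\ge0$ is preserved. After $J-1$ rounds in Case 3 we would have $d\ge G\ge K_0/m$, so we stop within $J$ rounds. The probability of stopping at a bad round is at most $\gamma$. ∎

The final selection costs at most $\gamma$ in expectation. Indeed, each of the $2J$ estimates has variance at most $\gamma^2/(8J)$. The largest absolute error therefore has mean at most $\gamma/2$, and selection loses at most twice that error.

### A.3 Proof of Theorem 2

By Appendix A.2, it suffices to treat a faithful score $\ell$ and a score $\ell=cu$ with $u$ separating, and then allow a further loss of $2\gamma$. Call $j$ *light* if $\lambda_j<\gamma/(m+1)$. The light indices have total prior mass at most $\gamma$.

**Part (a).** Take $R=\lceil(4/(\alpha\varepsilon))^2\rceil$ and $\gamma=\varepsilon/(2(R+6))$. Note that $R\ge1/\alpha$.

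*Faithful score.* Let $\tilde T$ be the likelihood ratio of $\sum_j\lambda_j\tilde P^{(j)}$ to $\tilde P^{(j_0)}$. Then $e^{-\gamma}\le T_\ell/\tilde T\le e^\gamma$.

We adapt the conditional Neyman–Pearson argument of Lehmann and Stein (1949). Let $\psi_b$ be the probability over $U$ that (1) rejects when window $b$ is treated as the observed one. The vector $(\psi_b)$ places total weight $\alpha R$ on the largest values of $T_\ell(x^b)$. It thus maximizes $\sum_bT_\ell(x^b)v_b$ over $v\in[0,1]^R$ with $\sum_bv_b\le\alpha R$. One feasible choice is
$$
v_b=\phi(x^b)\,\frac{\alpha R}{\max\{\alpha R,\sum_{b'}\phi(x^{b'})\}} .
$$
Let $\mathbb E_0$ denote expectation for independent windows from $\tilde P^{(j_0)}$. By symmetry,
$$
\mathrm{pow}_{\tilde P}(\ell)=\frac1R\,\mathbb E_0\sum_b\tilde T(x^b)\psi_b\ \ge\ e^{-2\gamma}\,\mathbb E_0\big[\tilde T(x^1)v_1\big].
$$
The variable $Y=\sum_{b\ge2}\phi(x^b)$ is independent of $x^1$ and has variance at most $R/4$. Hence
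$$
\mathbb E_0\max\{\alpha R,1+Y\}\le\alpha R+R\,(\mathrm{size}_{\tilde P}(\phi)-\alpha)_++2\sqrt R .
$$
Since $v_1\ge\phi(x^1)\alpha R/\max\{\alpha R,1+Y\}$, Jensen's inequality and $1/(1+x)\ge1-x$ give
$$
\mathrm{pow}_{\tilde P}(\ell)\ge\mathrm{pow}_{\tilde P}(\phi)-2\gamma-\frac{(\mathrm{size}_{\tilde P}(\phi)-\alpha)_++2/\sqrt R}\alpha .
$$
Replacing $\tilde P$ by $P$ in the three criteria costs $2\gamma+\gamma/\alpha$. The total additive loss is at most $(6+1/\alpha)\gamma+2/(\alpha\sqrt R)\le\varepsilon$.

*Separating score.* Put $D=\gamma dm\ge1$. A calibration window satisfying (7) has $T_\ell\le e^{cD}$. Suppose that the observed window has a change at $j$, where $j$ is not light and $|j-j_0|\ge3\gamma m$. On (7) we have $S_j-S_{j_0}\ge2D$, and so
$$
T_\ell\ge\lambda_je^{2cD}>e^{cD}.
$$
For such $j$, it follows that $p\le1/R\le\alpha$ with probability at least $1-R\gamma$. At $j=j_0$, our test rejects with probability $\alpha$ and the benchmark with probability $\mathrm{size}_P(\phi)$. Therefore
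$$
\mathrm{pow}_P(\ell)\ge\mathrm{pow}_P(\phi)-(\mathrm{size}_P(\phi)-\alpha)_+-\lambda\{0<|j-j_0|<3\gamma m\}-(R+1)\gamma .
$$
Since $(R+3)\gamma\le\varepsilon$, part (a) follows.

**Part (b).** Take $R=1$ and $\gamma=\varepsilon/(4\kappa+6)$.

*Faithful score.* Each $\Lambda^\ell_j$ is within a factor $e^{\pm\gamma}$ of $d\tilde P^{(j)}/d\tilde P_0^{\otimes m}$. The definition of $e_\ell$ gives $e^{-2\gamma}\,\mathrm{risk}_{\tilde P}(e_\ell)\le\mathrm{risk}_{\tilde P}(e)$. Risks lie in $[0,1]$, so $\mathrm{risk}_P(e_\ell)\le\mathrm{risk}_P(e)+4\gamma$.

*Separating score.* Suppose that the true index $j$ is not light and (7) holds. For $|k-j|\ge2\gamma m$ we have $S_k-S_j\le-1$. The plug-in posterior thus gives these indices total mass at most $e^{-c}/\lambda_j\le\gamma$.

By (2), the posterior loss of every action is within $(2\kappa+1)\gamma$ of its true loss. Comparing $e_\ell$ with the action $j$ gives $\rho(j,e_\ell)\le(4\kappa+2)\gamma$. Hence $\mathrm{risk}_P(e_\ell)\le(4\kappa+4)\gamma$. ∎

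### A.4 Proof of Theorem 1

**Parameters.** Set $q=\lceil2/\varepsilon\rceil$ and $\gamma_0=\varepsilon^2/150$. By Assumption R, choose an integer $K$ such that, for large $n$, the pilot errs by more than $v=Kw$ with probability at most $\gamma_0$ at every location in $[\varepsilon n/2,(1-\varepsilon/2)n]$.

Given $\delta$, let $n_v$ be the smallest odd integer at least $8\log(1/\delta)$, and put $h=8v(1+qn_v)$. Then $\delta h/w\to0$ as $\delta\to0$. Fix $\delta\le\min\{\alpha/4,\varepsilon^2/72\}$ with $12\delta h/\alpha\le\varepsilon w/9$. The ratio $h/w$ is now a constant. Finally, fix $\varepsilon'$ with $9h\varepsilon'\le\varepsilon w/9$, and an integer $H$ with $3h/(\alpha\sqrt H)\le\varepsilon w/9$.

We use Theorem 2(a) with accuracy $\delta$ in the coarse step and $\varepsilon'$ in the fine step. All training, calibration and auxiliary groups lie within $O(w)=o(n)$ of the ends. For large $n$, they are among the extra observations and are disjoint from the tested windows. Also, at most $a$ indices are reserved, so $Z$ exists.

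**Coverage.** Assume $\mathcal H_{0t}$. In the fine test at $t$, permuting the $R$ windows permutes observations only within each segment. It fixes all data used to learn the score. That test therefore rejects with probability $\alpha-2\delta$.

For step 3, condition on $Z$, the value $k$ and the training data. This step can discard $t$ only if the tested window lies at or before $t$. In that case, so do its calibration windows, and all these windows are conditionally exchangeable. Thus step 3 discards $t$ with probability at most $\delta$. Step 4 is symmetric. A union bound proves part 1.

**Distant candidates.** Fix $P\in\mathcal A_n$ and $\xi\in I$. The changepoint $\zeta$ of $Z$ satisfies $\xi\le\zeta\le\xi+a$. With probability at least $1-\gamma_0$, the index $k$ is one of the three multiples of $v$ in $(\zeta-2v,\zeta+v]$.

Fix one of these three values, and consider steps 2–4 run with it. Entries of $Z$ to the left of the overwritten block have law $P_0$, and those to the right have law $P_1$. Filling the block from $P_1$ creates a change at $k-2v$. Filling it from $P_0$ creates a change at $k+2v$. So both error probabilities of $\chi_k$, given $Z$, have mean at most $\gamma_0$. Both are at most $1/4$, except with probability $8\gamma_0$.

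On that event, Hoeffding's inequality bounds both errors of the majority vote by $e^{-n_v/8}\le\delta$. The window in step 3 is entirely post-change, and the window in step 4 is entirely pre-change. By Theorem 2(a), each test rejects with probability at least $1-2\delta$.

When both reject, the remaining candidates lie in an interval that contains $\xi$ and has length at most $8v+8qvn_v=h$. A union bound over the three values of $k$ gives
$$
\mathbb P_{P,\xi}\big(\mathcal C_n^{\mathrm{score}}\not\subseteq[\xi-h,\xi+h]\big)\le25\gamma_0+12\delta\le\varepsilon^2/3.\tag{10}
$$

**The level of the benchmark.** Fix $t$ with $[t-h,t+h]\subseteq I$, and put
$$
r_t=\mathbb E_{P,t}\big(\mathrm{size}_P(\phi_t)-\alpha\big)_+.
$$
Let $A(z^L,z^R)$ be the probability that $t\notin\mathcal C_n(z^L,x,z^R)$ for a fresh window $x\sim P^{(h)}$. Then $\mathrm{size}_P(\phi_t)=\mathbb E[A\mid\text{pools}]$. We claim that $r_t\le1/(2\sqrt H)$ for large $n$. Under the second option in Assumption V, this follows from Jensen's inequality.

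Suppose instead that $\mathcal C_n$ is distribution-free. After drawing $z^L$ and $z^R$, arrange the unused pool entries at random into $H$ windows, with left halves from the left pool and right halves from the right pool. Let $\hat A$ be the average exclusion probability over these windows.

Given the pools, each resulting sequence satisfies $\mathcal H_{0t}$. Hence $\mathbb E[\hat A\mid\text{pools}]\le\alpha$. Given only $(z^L,z^R)$, the windows are independent with law $P^{(h)}$. Hence $\mathbb E|\hat A-A|\le1/(2\sqrt H)$. These two facts prove the claim.

**Nearby candidates.** The observations outside $(t-h,t+h]$ have the same law for every $\xi$ with $|\xi-t|\le h$. For each such $\xi$, sampling from the pools preserves the law of the benchmark's input. Apply Theorem 2(a) conditionally on the pools and multiply by $2h+1$. Since $\alpha-2\delta\ge\alpha/2$,
$$
\sum_{|\xi-t|\le h}\mathbb P_{P,\xi}(t\in\mathcal C_n^{\mathrm{score}})\le\sum_{|\xi-t|\le h}\mathbb P_{P,\xi}(t\in\mathcal C_n)+(2h+1)\Big(\frac{2(r_t+2\delta)}\alpha+3\varepsilon'\Big).
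$$
By the choice of parameters, the last term is at most $\varepsilon w/3$.

Sum this inequality over $t$ with $[t-h,t+h]\subseteq I$. At most $4h$ other candidates lie within $h$ of $I$, and each contributes at most $2h+1$. Thus
$$
\sum_{\xi\in I}\mathbb E_{P,\xi}\big|\mathcal C_n^{\mathrm{score}}\cap[\xi-h,\xi+h]\big|\le\sum_{\xi\in I}\mathbb E_{P,\xi}|\mathcal C_n|+\frac{\varepsilon w|I|}3+12h^2 .
$$
Take $C=36(h/w)^2/\varepsilon$, so that $12h^2\le\varepsilon w|I|/3$. By (10), distant candidates add at most $\varepsilon w/3$ to each truncated expectation. This proves part 2. ∎

### A.5 Proofs of Theorem 5 and Corollary 6

Choose an integer $K$ such that, for large $n$, the pilot errs by more than $Kw$ with probability at most $\varepsilon/4$ on $[2\varepsilon n,(1-2\varepsilon)n]$. Put $m=Kw\lceil8/\varepsilon\rceil$. Cell $k$ consists of the locations $km,\dots,km+m-1$, and its window is $(X_{km+1},\dots,X_{km+m})$.

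Given the observations outside this window, $\tilde\xi_n-km$ is an estimator on the window. Clip it to $[0,m]$, which cannot increase its loss at any location in the cell. Apply Theorem 2(b) with accuracy $\varepsilon/4$, the uniform prior on the cell, and $\rho(j,j')=\rho_0(|j-j'|/w)$. Condition (2) holds with a constant $\kappa$, so $O(w)$ extra observations suffice for training. On average over the cell, the resulting estimator has excess risk at most $\varepsilon/4$.

Return the estimator of the cell containing the pilot. If that cell's window does not fit in the original sequence, return the pilot. For all but a fraction $2Kw/m\le\varepsilon/4$ of the locations in a cell contained in $I$, the correct cell is selected with probability at least $1-\varepsilon/4$. The average excess risk on such a cell is therefore at most $3\varepsilon/4$. The incomplete cells add at most $2m/|I|$, which is at most $\varepsilon/4$ for large $C$. This proves Theorem 5.

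For Corollary 6, condition on the benchmark's training samples. Apply Theorem 2(b) with $\lambda_0=\lambda_m=1/2$, $\rho(j,k)=|j-k|/m$ and accuracy $\varepsilon/2$. The plug-in rule returns $0$ when $\sum_i\ell(X_i)\ge0$ and returns $m$ otherwise. For rules with values in $\{0,m\}$, the risk is half the sum of the error probabilities. ∎

### A.6 Proof of Proposition 4

Suppose that the learner uses $r=o(m)$ samples from each law. Choose $K\to\infty$ with $K(r/m+m^{-1/2})\to0$, and put $k=\lceil m^2/K\rceil$. Let $P_0$ be uniform on $[0,1]$, and let $P_1$ be uniform on $k$ atoms drawn independently from $P_0$. For every choice of atoms, $\phi$ has size zero and power at least $1-e^{-m(m-1)/(2k)}\to1$. It suffices to bound the power of the score test on average over the atoms.

With probability at least $1-rm/k=1-o(1)$, the tested window contains no atom seen in training. Call an entry a *repeat* if it uses the same atom as an earlier entry. The expected number of repeats is at most $K/2$, so there are at most $m/4$ with probability $1-o(1)$.

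Condition on the atom indices, on these two events, and on $\hat\ell$. The distinct atoms in the window are independent uniforms, and $s\ge m/2$ of them occur exactly once. Replace the repeats, one at a time, by fresh uniforms. At the end, the window has the null law and the rejection probability is $\alpha$. We bound the effect of each replacement.

Given the calibration windows, the rejection probability is a nondecreasing function of $\sum_i\hat\ell(X_i)$ with values in $[0,1]$. It is therefore a mixture of indicators of half-lines and constants. One replacement changes the sum by $D_0$, a difference of the scores of two independent uniforms. A half-line indicator changes only if the score sum of the $s$ single entries falls in a half-open interval of length $|D_0|$. This interval is determined by the other entries.

Generate each single entry by choosing between two independent uniforms with a fair coin. Let $D_1,\dots,D_s$ be the corresponding score differences, and put $u=\#\{i\ge1:|D_i|\ge|D_0|\}$. Condition on everything except those $u$ coins. As in Erdős (1945), the outcomes that put the sum in the interval form an antichain. By Sperner's theorem, their probability is at most
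$$
2^{-u}\binom u{\lfloor u/2\rfloor}\le(u+1)^{-1/2}.
$$
The variables $|D_0|,\dots,|D_s|$ are i.i.d., so
$$
\mathbb E(u+1)^{-1/2}\le\frac1{s+1}\sum_{j=1}^{s+1}j^{-1/2}\le\frac3{\sqrt m}.
$$
All replacements together change the rejection probability by at most $3K/(2\sqrt m)=o(1)$ in expectation. The average power is thus at most $\alpha+o(1)$, and some choice of atoms satisfies the same bound. ∎
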